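\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\KL}{\mathrm{KL}}

\title{A Finite-Time Optimal UCB Policy for\\ Multi-Armed Bandits with a Known Moment Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-armed bandit (MAB) problem with heavy-tailed rewards when the player knows only a bound on the normalized ratio of two central moments, of orders $p>q\ge1$. Extending Lattimore's work on bounded kurtosis, Liu, Zheng and Zhou gave a logarithmic regret bound for this model. We show that a UCB policy based on profile empirical likelihood plays a suboptimal arm $i$ at most
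$(\log T+c\sqrt{L_i\log T}+cL_i)/D_i$
times in expectation, for every instance and every horizon $T\ge3$. Here $D_i$ is the Burnetas--Katehakis information number, $L_i=\log(e/D_i)$, and $c$ does not depend on the instance. Thus the leading constant is optimal, and the remainder depends on the reward distributions only through $D_i$. We also give explicit estimates of $D_i$ in terms of the moments. Finally, we prove that a term of order $\sqrt{\log T}$ is unavoidable in a bound of this kind, for every choice of the model parameters.
\end{abstract}

\section{Introduction}
In the stochastic MAB problem, a player selects one of $K\ge2$ arms in each round. Arm $i$ pays independent rewards with an unknown distribution $F_i$ and mean $\theta_i$. Label the arms so that $\theta_1$ is the largest mean, and put $\Delta_i=\theta_1-\theta_i$. If $s_i(T)$ counts the plays of arm $i$ in the first $T$ rounds, the regret of a policy $\pi$ is
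\[
\mathcal R_\pi(T)=\sum_{i:\Delta_i>0}\Delta_i\,\E[s_i(T)].
\]

Suppose that all the $F_i$ belong to a known class $\cH$. Write $\theta(G)$ for the mean of $G$, and define
\[
D(F,x)=\inf\{\KL(F\|G):G\in\cH,\ \theta(G)>x\},\qquad D_i=D(F_i,\theta_1).
\]
The lower bound of Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK} (see \cite{GMS} for arbitrary classes) applies to any policy whose regret is $o(T^a)$ for every $a>0$ on every instance in $\cH^K$. It states that
\begin{equation}\label{eq:BK}
\liminf_{T\to\infty}\frac{\E[s_i(T)]}{\log T}\ge\frac1{D_i}\qquad\text{whenever }\Delta_i>0 .
\end{equation}
Our aim is to attain \eqref{eq:BK}, with a remainder controlled uniformly over instances, in a heavy-tailed class that gives the player no information about location or scale.

\subsection{The Heavy-Tailed MAB Model with a Known Moment Ratio}
Let $v_l=v_l(F)=\E_F|X-\theta(F)|^l$. Fix $1\le q<p$ and $C=C_{p,q}>1$. From now on,
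\[
\cH=\{F:\ v_p(F)\le C\,v_q(F)^{p/q}<\infty\},\qquad \kappa=C^{q/(p-q)},\qquad \rho=1-1/\kappa .
\]
Point masses belong to $\cH$. For $(p,q)=(4,2)$, the number $\kappa=C$ bounds the kurtosis. This case was introduced by Lattimore \cite{Lat}, who asked whether \eqref{eq:BK} can be attained in it. Liu, Zheng and Zhou \cite{LZZ} considered all $p>q>1$. Their Theorem~1 states a logarithmic bound on $\E[s_i(T)]$ in which the coefficient of $\log T$ is at least
\begin{equation}\label{eq:LZZ}
16\Big(144(1+C)(6v_q^{1/q}+2^q)(\Delta_i+\Delta_i^{-1})\Big)^{M},\qquad M=\frac{pq}{(q-1)(p-q)} .
\end{equation}

Theorem~\ref{thm:main} below replaces \eqref{eq:LZZ} by $1/D_i$, with a finite-time remainder. Theorem~\ref{thm:explicit} estimates $1/D_i$, and Theorem~\ref{thm:second} shows that the order of the remainder in $T$ is optimal. The main difficulty is that $\cH$ is neither convex nor compact. The player must reject alternatives of all locations and scales at once, and the closest alternative need not be unique.

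\subsection{Related Work}
Bubeck, Cesa-Bianchi and Lugosi \cite{BCL} obtained logarithmic regret when a moment of order greater than one has a known bound. The policies of \cite{Lat,LZZ} build on their median-of-means index. Our index belongs instead to the likelihood-based family of \cite{BK,CGMMS}. For a known bound on an uncentered moment, which defines a convex class, Agrawal, Juneja and Koolen \cite{AJK} proved that such an index attains \eqref{eq:BK}. We use their two main tools. One is convex duality, which goes back to Honda and Takemura \cite{HT}. The other is a mixture argument from universal portfolios \cite{Cov,BlK}.

Several recent papers are close to ours. Panda and Agrawal \cite{PA} extend the first-order optimality of this index to more general classes. Ramdas \cite{Ram} characterizes the classes on which some policy attains \eqref{eq:BK}, and gives a semicontinuity condition that suffices. These results offer a general route to the first-order limit at a fixed instance. Our contribution is the uniform finite-time bound and the second-order term. Do and Nguyen \cite{DN} prove finite-time bounds, with non-sharp leading constants, under a ``visibility'' condition on the best arm. Their rates have the same powers of $1/\Delta_i$ as ours, so we claim no novelty for these exponents. Gupta, Sethi and Agrawal \cite{GSA} use empirical likelihood for scale-free bandits, with expected regret guarantees for sub-exponential rewards. The table summarizes the comparison.

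\begin{center}
\renewcommand{\arraystretch}{1.4}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|c|c|}
\hline
Paper & Bound on $\E[s_i(T)]$ & Assumption\\
\hline
Lattimore \cite{Lat} & $O(\kappa-1+v_2/\Delta_i^2)\log T+o(\log T)$ & kurtosis at most $\kappa$\\
\hline
Liu, Zheng and Zhou \cite{LZZ} & coefficient of $\log T$ at least \eqref{eq:LZZ} & $F_i\in\cH$, $q>1$\\
\hline
Agrawal, Juneja and Koolen \cite{AJK} & $(1+o(1))\log T/D_i$, for that class & known uncentered moment bound\\
\hline
Do and Nguyen \cite{DN} & $\big(C_0+C_1(v_l/\Delta_i^l)^{1/(l-1)}\big)\log T$, $1<l\le2$ & known visibility constants and $T$\\
\hline
Ramdas \cite{Ram} & $(1+o(1))\log T/D_i$, for that class & a testing condition on the class\\
\hline
This paper & $(\log T+c\sqrt{L_i\log T}+cL_i)/D_i$ for all $T\ge3$ & $F_i\in\cH$\\
\hline
\end{tabular}}
\end{center}

\section{Heavy-Tailed Reward Distributions}
We write $Pf=\int f\,dP$, and $\hat F_n$ for the empirical distribution of $n$ independent samples from $F$. The letters $c,c_1,c_2$ denote positive constants that depend only on $p$, $q$ and $\min\{\kappa,2\}$. In particular, they depend only on $p$ and $q$ when $\kappa\ge2$. The value of $c$ may change from line to line. The proofs of the lemmas and theorems are in the appendices.

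\subsection{The Profile KL-UCB Policy}
We first express $\cH$ as a union of convex sets.

\begin{definition}
Let
\[
\psi(z)=1+\frac{q|z|^p-p|z|^q}{p-q},\qquad h_\lambda(z)=1+\lambda_1z+\lambda_2(\psi(z)-\rho),
\]
and let $\Lambda=\{\lambda\in\R\times[0,\infty):h_\lambda\ge0\text{ on }\R\}$. For $m\in\R$ and $r>0$, put $Z=(X-m)/r$ and define the \emph{slice}
\[
\cH_{m,r}=\{G:\ \E_GZ=0,\ \E_G\psi(Z)\le\rho\}.
\]
\end{definition}

The function $\psi$ is even. It decreases from $1$ to $0$ on $[0,1]$, and it is convex and increasing on $[1,\infty)$. For kurtosis, $\psi(z)=(z^2-1)^2$. Evaluating $h_\lambda$ at $\pm1$ gives
\begin{equation}\label{eq:Lambda}
|\lambda_1|+\rho\lambda_2\le1\qquad(\lambda\in\Lambda).
\end{equation}
Hence $\Lambda$ is compact and convex. It contains $0$ and a neighborhood of $(0,1)$.

\begin{lemma}\label{lem:dual}
The class $\cH$ is the union of the point masses and the slices. If $P$ has a finite $p$-th moment, then
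\[
\min_{G\in\cH_{m,r}}\KL(P\|G)=\max_{\lambda\in\Lambda}\E_P\log h_\lambda(Z),
\]
and every maximizer satisfies $\E_P[1/h_\lambda(Z)]\le1$.
\end{lemma}

\begin{definition}
Let $\beta(t,n)=\log t+2\log\log(et)+2\log(n+1)+1$. The upper confidence bound at time $t$, based on $n$ samples, is
\[
U(\hat F_n,n,t)=\sup\{\theta(G):G\in\cH,\ n\KL(\hat F_n\|G)\le\beta(t,n)\},
\]
where $\sup\emptyset=-\infty$ and the value $+\infty$ is allowed.
\end{definition}

By Lemma~\ref{lem:dual}, this is an empirical likelihood bound in which the unknown scale $r$ is profiled out. Its validity involves only one slice, namely one that contains the true distribution.

\begin{lemma}\label{lem:opt}
For $F\in\cH$ and $t\ge2$,
\[
\PP\big(\exists n\ge1:\ U(\hat F_n,n,t)<\theta(F)\big)\le\frac1{t\log^2(et)} .
\]
\end{lemma}

\begin{algorithm}[H]
\caption{The Profile KL-UCB Policy $\pi^*$}
Input: $p,q,C$ and the number of arms $K$\\
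Play each arm once\\
\For{$t=K+1,K+2,\dots$}{
For each arm $i$, let $n=s_i(t-1)$ and compute $U_i(t)=U(\hat F_{i,n},n,t)$\\
Play the first arm that maximizes $U_i(t)$
}
\end{algorithm}

\medskip
The policy does not use the horizon. Its actions are unchanged if one increasing affine map is applied to all rewards. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $F_1,\dots,F_K\in\cH$ and $T\ge3$. For every suboptimal arm $i$ we have $0<D_i\le1$, and the policy $\pi^*$ satisfies
\begin{equation}\label{eq:main}
\E[s_i(T)]\le\frac{\log T+c\sqrt{L_i\log T}+cL_i}{D_i},\qquad L_i=\log\frac e{D_i}.
\end{equation}
Consequently,
\begin{equation}\label{eq:cons}
\E[s_i(T)]\le\frac{c\log T}{D_i}\quad\text{for all }T\ge3,
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac{\mathcal R_{\pi^*}(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{D_i}.
\end{equation}
\end{theorem}

The bound \eqref{eq:main} does not depend on $K$ or on the scale of the best arm. It also covers distributions that satisfy the moment condition with equality. The proof uses some basic properties of $\cH$.

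\begin{lemma}\label{lem:basic}
Let $X\sim F\in\cH$ and $c_*=6^{-pq/(p-q)}$.
\begin{enumerate}
\item[(a)] For every $m\in\R$,
\[
\|X-m\|_p\le3C^{1/p}\|X-m\|_q,\qquad
\PP\Big(|X-m|\ge\frac{\|X-m\|_p}{6C^{1/p}}\Big)\ge\frac{c_*}\kappa .
\]
\item[(b)] On $(\theta(F),\infty)$, the function $D(F,\cdot)$ is positive, left-continuous, and at most $\min\{1,2/\kappa\}$.
\end{enumerate}
\end{lemma}

The core of the proof is the next lemma. It says that evidence against all slices with mean above $x$ accumulates simultaneously at the full rate $D(F,x)$.

\begin{lemma}\label{lem:core}
Let $F\in\cH$, $x>\theta(F)$, $D=D(F,x)$ and $L=\log(e/D)$. Suppose that $w:=nD\ge4L$. There is a random variable $\xi\ge0$ with $\|\xi\|_4\le c\sqrt{wL}$ such that
\[
n\KL(\hat F_n\|G)\ge w-\xi\qquad\text{for all }m>x,\ r>0,\ G\in\cH_{m,r}.
\]
\end{lemma}

\subsection{Further Analysis and Comparison of the Profile KL-UCB}
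We next estimate the information number by moments. For $F\in\cH$ and $\Delta>0$, let
\[
H(F,\Delta)=\kappa+\Big(\frac{Cv_q^{p/q}}{\Delta^p}\Big)^{1/(p-1)}+\frac{v_2}{\Delta^2},
\]
where the last term is omitted when $p\le2$.

\begin{theorem}\label{thm:explicit}
Let $F\in\cH$, $\Delta>0$ and $D=D(F,\theta(F)+\Delta)$.
\begin{enumerate}
\item[(i)] We have $1/D\le cH(F,\Delta)$.
\item[(ii)] If $v_p\le(1-\eta)^pCv_q^{p/q}$ with $0<\eta<1$, then $1/D\ge H(F,\Delta)/c_\eta$, where $c_\eta$ depends only on $p,q,\eta$.
\item[(iii)] If $p>2$, then $\limsup_{\Delta\downarrow0}\Delta^2/D\le2v_2$.
\end{enumerate}
\end{theorem}

In particular, $\E[s_i(T)]\le cH(F_i,\Delta_i)\log T$ for all $T\ge3$. We compare our bounds with the earlier ones in two cases.

\emph{Case 1: general $p$ and $q$.} For small gaps, $H$ has order $\Delta^{-\max\{2,\,p/(p-1)\}}$. For large gaps it tends to $\kappa$, whereas \eqref{eq:LZZ} diverges. The exponent $M$ in \eqref{eq:LZZ} always exceeds $p/(p-1)$, and it exceeds $2$ if $q\le2$ or $p\le2q$. There are parameters with $M<2$, such as $(p,q)=(15,4)$. For these, the bound stated in \cite{LZZ} cannot hold for small gaps, by \eqref{eq:BK} and part (ii). Its proof applies the median-of-means inequality of \cite{BCL} to moment orders above $2$, outside the range of that inequality.

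\emph{Case 2: $p=4$ and $q=2$.} As $\Delta_i\to0$, the coefficient of $\log T$ is about $7296\,v_2/\Delta_i^2$ in \cite{Lat}. The refined analysis in \cite[Section~2.2]{LZZ} gives no less than $16(\sqrt{24}+\sqrt{12})^2v_2/\Delta_i^2\approx1119\,v_2/\Delta_i^2$. By part (iii), our leading coefficient is at most $(2+o(1))v_2/\Delta_i^2$. This is the optimal value for Gaussian rewards with known variance.

We also obtain a bound that does not deteriorate for small gaps. Put $\bar\sigma_i=C^{1/p}v_q(F_i)^{1/q}$ and $N_i=\E[s_i(T)]$. Considering the largest term of $H(F_i,\Delta_i)$ gives
\[
\Delta_iN_i\le c\Big[\kappa\Delta_i\log T+\bar\sigma_iN_i^{1/p}(\log T)^{1-1/p}+\sqrt{v_2(F_i)N_i\log T}\Big].
\]
Since $\sum_iN_i=T$, H\"older's inequality yields
\[
\mathcal R_{\pi^*}(T)\le c\Big[\kappa\log T\sum_i\Delta_i+T^{1/p}\Big(\log T\sum_i\bar\sigma_i^{p/(p-1)}\Big)^{1-1/p}+\Big(T\log T\sum_iv_2(F_i)\Big)^{1/2}\Big].
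\]
The sums run over suboptimal arms, and the variance terms are again omitted when $p\le2$.

Finally, we turn to the remainder in \eqref{eq:main}. For rewards in $[0,1]$, the second-order term can be made negative, of order $\log\log T$ \cite{HT,GHMS}. The class $\cH$ behaves differently.

\begin{theorem}\label{thm:second}
For all $1\le q<p$ and $C>1$, there are a four-point distribution $F\in\cH$, a number $x>\theta(F)$ and $c_0>0$ with the following property. Suppose that a two-armed policy satisfies, for some $A\ge1$,
\begin{equation}\label{eq:polylog}
\E[s_i(T)]\le A(\log T)^A/D_i
\end{equation}
for all $T\ge3$, all instances in $\cH^2$ and every suboptimal arm $i$. Then, on the instance $(\delta_x,F)$,
\[
\E[s_2(T)]\ge\frac{\log T}{D_2}+c_0\sqrt{\log T}\qquad\text{for all large }T .
\]
\end{theorem}

Our policy satisfies \eqref{eq:polylog}, so on this instance it has $\E[s_2(T)]=\log T/D_2+\Theta(\sqrt{\log T})$. Moreover, no policy satisfies \eqref{eq:main} with $\sqrt{\log T}$ replaced by a function that is $o(\sqrt{\log T})$. The reason is that $F$ has two different closest alternatives, and the player has to wait for the slower of two tests. This effect is known in sequential multihypothesis testing \cite{DTV}. We show that the moment ratio condition always produces it.

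\section{Conclusion}
Under a known moment ratio, one anytime UCB policy attains the Burnetas--Katehakis constant, with a uniform remainder whose order in $T$ cannot be reduced. In particular, the answer to Lattimore's attainability question is yes. We have not optimized $c$, and we do not claim that the dependence of the remainder on $L_i$ is best possible. Computing the index requires a two-dimensional concave maximization inside a nonconvex search over $(m,r)$. We leave the complexity of that search open.

\appendix
\section{Proof of Lemma~\ref{lem:dual}}
Let $G$ have mean $m$ and $0<v_p<\infty$. The function $r\mapsto\E_G\psi((X-m)/r)$ has a unique critical point, at $r^{p-q}=v_p/v_q$. It attains there its minimum
\[
1-\big(v_q^{p/q}/v_p\big)^{q/(p-q)} .
\]
This minimum is at most $\rho$ exactly when $G\in\cH$, which proves the first claim.

For the rest, take $m=0$ and $r=1$. If $G\in\cH_{0,1}$ and $\lambda\in\Lambda$, then $Gh_\lambda\le1$. Jensen's inequality then gives $P\log h_\lambda\le\KL(P\|G)$.

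By \eqref{eq:Lambda} and Fatou's lemma, $\lambda\mapsto P\log h_\lambda$ is upper semicontinuous, so it has a maximizer. Let $h^*$ be the corresponding function. The maximum is finite and nonnegative, so $h^*>0$ holds $P$-almost surely. For $\lambda\in\Lambda$ and $0<t\le1/2$, maximality gives $t^{-1}P\log(1+t(h_\lambda/h^*-1))\le0$. Monotone convergence as $t\downarrow0$ yields
\begin{equation}\label{eq:foc}
P[h_\lambda/h^*]\le1\qquad(\lambda\in\Lambda).
\end{equation}
Define $dG_0=dP/h^*$. Taking $\lambda=0$ shows that $G_0$ has mass $1-\epsilon$ for some $\epsilon\ge0$, which is the last claim. Taking $\lambda=(0,1)$ shows that $G_0$ has a finite $p$-th moment. With $u=\int(z,\psi(z)-\rho)\,dG_0\in\R^2$, inequality \eqref{eq:foc} reads $\lambda\cdot u\le\epsilon$ for all $\lambda\in\Lambda$.

Let $\mathcal M$ be the convex hull of the epigraph of $\psi-\rho$. It is the epigraph of $\psi(z)\I(|z|\ge1)-\rho$, so it is closed and contains $0$. Also $\Lambda=\{\lambda:\lambda\cdot y\ge-1\text{ for all }y\in\mathcal M\}$. By the bipolar theorem,
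\[
\mathcal M=\{y:\lambda\cdot y\ge-1\text{ for all }\lambda\in\Lambda\}.
\]
If $\epsilon>0$, then $-u/\epsilon\in\mathcal M$. Hence some finitely supported distribution $Q$ satisfies $\epsilon\theta(Q)=-u_1$ and $\epsilon Q(\psi-\rho)\le-u_2$, and we put $G=G_0+\epsilon Q$. If $\epsilon=0$, then $-tu\in\mathcal M$ for all $t>0$. Since $\psi$ is superlinear, this forces $u_1=0$ and $u_2\le0$, and we put $G=G_0$. In both cases $G\in\cH_{0,1}$ and $dP/dG\le h^*$. Therefore $\KL(P\|G)\le P\log h^*$. \qed

\section{Proof of Lemma~\ref{lem:opt}}
If $F$ is a point mass, then $\hat F_n=F$ and the claim is immediate. Otherwise, fix a slice $\cH_{\theta(F),r}$ containing $F$, and let $W_n(\lambda)=\prod_{j\le n}h_\lambda((X_j-\theta(F))/r)$. Let $\overline W_n$ be the average of $W_n$ under the uniform distribution on $\Lambda$. This is a nonnegative supermartingale with $\overline W_0=1$.

Let $\lambda^*$ maximize $W_n$, and put $\alpha=1/(n+1)$. The set $(1-\alpha)\lambda^*+\alpha\Lambda$ occupies a fraction $\alpha^2$ of the area of $\Lambda$. On this set, $W_n\ge(1-\alpha)^nW_n(\lambda^*)\ge W_n(\lambda^*)/e$. By Lemma~\ref{lem:dual},
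\[
n\min_{G\in\cH_{\theta(F),r}}\KL(\hat F_n\|G)=\log W_n(\lambda^*)\le\log\overline W_n+2\log(n+1)+1 .
\]
Thus $U(\hat F_n,n,t)<\theta(F)$ implies $\overline W_n>t\log^2(et)$. Ville's inequality finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:basic}}
(a) Let $Y=|X-m|$, which we may assume is not almost surely zero. We have $|\theta(F)-m|\le\|Y\|_q$, and so $v_q^{1/q}\le2\|Y\|_q$. Hence
\[
\|Y\|_p\le C^{1/p}v_q^{1/q}+|\theta(F)-m|\le3C^{1/p}\|Y\|_q .
\]
For $B=\{Y\ge\|Y\|_q/2\}$, H\"older's inequality gives $\|Y\|_q\le\|Y\|_q/2+\|Y\|_p\PP(B)^{1/q-1/p}$. Since $C^{1/p}=\kappa^{1/q-1/p}$, we get $\PP(B)\ge c_*/\kappa$. On $B$ we have $Y\ge\|Y\|_p/(6C^{1/p})$.

(b) Positivity follows from Theorem~\ref{thm:explicit}(i), whose proof uses only part (a).

For the upper bound, let $\epsilon=\min\{1/2,1/\kappa\}$ and $G_y=(1-\epsilon)F+\epsilon\delta_y$. As $y\to\infty$,
\[
\E_{G_y}\psi\Big(\frac{X-\theta(G_y)}{(1-\epsilon)y}\Big)\longrightarrow(1-\epsilon)\,\psi\Big(\frac{\epsilon}{1-\epsilon}\Big)<\rho .
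\]
So $G_y\in\cH$ for large $y$. Moreover $\theta(G_y)\to\infty$ and $\KL(F\|G_y)\le-\log(1-\epsilon)\le2\epsilon$.

For left-continuity, fix $x>\theta(F)$. Since $D(F,\cdot)$ is nondecreasing, it suffices to show $D(F,x)\le D(F,x-)$. Choose $x_k\uparrow x$ and $G_k\in\cH$ with means $m_k>x_k$ such that $\KL(F\|G_k)\to D(F,x-)$. We are done if $m_k>x$ infinitely often, so assume $m_k\to x$. For large $k$, finiteness of the divergence shows that $G_k$ is not a point mass. Thus $G_k\in\cH_{m_k,r_k}$ for some $r_k$.

Every member of a slice satisfies $\E|Z|^p\le c$. If $r_k\to0$ along a subsequence, then $G_k\to\delta_x$ weakly along it. Lower semicontinuity would then give $\KL(F\|G_k)\to\infty$. Hence $\liminf r_k>0$. For $\epsilon,\eta\in(0,1)$, put
\[
G_k'=(1-\epsilon)G_k+\tfrac\epsilon2\big(\delta_{m_k+r_k(\eta+1)}+\delta_{m_k+r_k(\eta-1)}\big).
\]
Its mean is $m_k'=m_k+\epsilon\eta r_k$. Since $\psi(\pm1)=0$ and $|\psi'(z)|\le c(1+|z|^p)$ for $z\ne0$,
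\[
\E_{G_k'}\psi\big((X-m_k')/r_k\big)\le(1-\epsilon)\rho+c\eta .
\]
So $G_k'\in\cH$ for some $\eta>0$ that depends on $\epsilon$ but not on $k$. For large $k$ we have $m_k'>x$. Therefore $D(F,x)\le D(F,x-)-\log(1-\epsilon)$, and we let $\epsilon\downarrow0$. \qed

\section{Proof of Lemma~\ref{lem:core}}
We use two standard facts.

\emph{Fact 1.} A family of sets that is definable, with finitely many real parameters, in the real field with exponentiation is a VC class \cite{Wil,Las}. In particular, the functions
\[
y\mapsto b_0+b_1y+b_2|y-m|^p+b_3|y-m|^q\qquad(b_0,\dots,b_3,m\in\R)
\]
form a VC-subgraph class whose index depends only on $p$ and $q$. Composition with a fixed nondecreasing function does not increase the index \cite[Section~2.6]{vdVW}.

\emph{Fact 2.} Let $\mathcal G$ be a countable VC-subgraph class of index at most $V$. Suppose that $|g|\le1$ and $Fg^2\le v\le1$ for all $g\in\mathcal G$. Then, with $c_V$ depending only on $V$,
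\[
\Big\|\sup_{g\in\mathcal G}\big|n(F-\hat F_n)g\big|\Big\|_4\le c_V\Big(\sqrt{nv\log(e/v)}+\log(e/v)\Big).
\]
For the expectation, this is \cite[Corollary~5.1]{CCK} combined with the covering bound \cite[Theorem~2.6.7]{vdVW}. Talagrand's inequality \cite{Bou} bounds the $L^4$ norm by a constant times the sum of the expectation, $\sqrt{nv}$ and $1$.

\medskip\noindent\emph{Step 1: one test function for each slice.}
Let $\gamma=\sqrt{L/w}\le1/2$. Fix $m>x$ and $r>0$. Let $\lambda^*$ be a maximizer in Lemma~\ref{lem:dual} for $P=F$, so that $\E_F\log h_{\lambda^*}(Z)\ge D$. Note that $h_{t\lambda^*}=1-t+th_{\lambda^*}$. The map $t\mapsto\E_F\log h_{t\lambda^*}(Z)$ is continuous on $[0,1-\gamma]$. It vanishes at $0$, and by concavity it is at least $(1-\gamma)D$ at $1-\gamma$.

Choose $t\in[0,1-\gamma]$ at which this map equals $(1-\gamma)D$. Put $\lambda=t\lambda^*$ and $f(y)=\log h_\lambda((y-m)/r)$. By the last claim of Lemma~\ref{lem:dual} and the convexity of $u\mapsto1/u$,
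\begin{equation}\label{eq:f}
f\ge\log\gamma,\qquad Ff=(1-\gamma)D,\qquad Fe^{-f}\le1 .
\end{equation}
For $G\in\cH_{m,r}$, Lemma~\ref{lem:dual} gives
\[
n\KL(\hat F_n\|G)\ge n\hat F_nf=w-\sqrt{wL}-n(F-\hat F_n)f .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Big\|\Big(\sup_f\,n(F-\hat F_n)f\Big)_+\Big\|_4\le c\sqrt{wL},
\end{equation}
where $f$ runs over the functions just chosen. The value $Ff$ is the same for all of them, and $f(y)$ is continuous in the parameter $(m,r,\lambda)$. So the supremum may be restricted to a countable dense subset of the chosen parameters.

Let $\varphi(u)=e^{-u}-1+u$. By \eqref{eq:f}, $F\varphi(f)\le D$. We have $\varphi(u)\ge\min\{u^2,|u|\}/e$ for all $u$, and $\varphi(-u)\ge e^u/4$ for $u\ge1$. Hence, for $u\ge1$,
\begin{equation}\label{eq:tails}
F\min\{f^2,|f|\}\le eD,\qquad F(f>u)\le\frac{eD}u,\qquad F(f<-u)\le4De^{-u}.
\end{equation}

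\noindent\emph{Step 2: an exponential upper tail, uniformly over slices.}
Since $h_\lambda\ge0$,
\[
h_\lambda(z)-2h_\lambda(z/2)\le h_\lambda(z)\le h_\lambda(z)+h_\lambda(-z).
\]
The term $\lambda_1z$ cancels in both outer expressions. As $p>1$, we have $\psi(z)-2\psi(z/2)\ge|z|^p/c-c$. Together with $\lambda_2\le1/\rho$, this gives
\begin{equation}\label{eq:sandwich}
\lambda_2|z|^p/c_1-c_1\le h_\lambda(z)\le c_1(1+\lambda_2|z|^p).
\end{equation}
By Lemma~\ref{lem:basic}(a), the event $\{|Z|^p\ge\E_F|Z|^p/(6^pC)\}$ has probability at least $c_*/\kappa$. By \eqref{eq:tails} and $D\le2/\kappa$, the event $\{f>6/c_*\}$ has probability less than $c_*/\kappa$. Some point therefore lies in the first event but not in the second. At that point, the lower bound in \eqref{eq:sandwich} gives $\lambda_2\E_F|Z|^p\le cC$. The upper bound then gives $Fe^f\le cC$. Since $C=\kappa^{(p-q)/q}$, $\kappa\le e^L$ and $L\ge1$, we obtain $Fe^f\le e^{c_2L}$. Thus
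\begin{equation}\label{eq:alpha}
F(f>u)\le\alpha(u):=\min\{eD/u,\ e^{c_2L-u}\}\qquad(u\ge1).
\end{equation}

\noindent\emph{Step 3: the large values of $f$.}
Let $a=6+\log(1+1/\rho)$. By \eqref{eq:Lambda}, $h_\lambda\le1+1/\rho$ on $[-1,1]$. Also $h_\lambda$ is convex on $[1,\infty)$ and on $(-\infty,-1]$. For $u\ge a$, the set $\{f>u\}$ is therefore a union of at most two disjoint half-lines. Moreover $\alpha(u)\le1/2$ for such $u$.

For $\alpha\le1/2$, let $Y(\alpha)$ be the supremum of $(n(F-\hat F_n)(J))_+$ over half-lines $J$ with $F(J)\le\alpha$. We claim that $\|Y(\alpha)\|_4\le c\sqrt{n\alpha}$. If $n\alpha\le1$, this follows from $Y(\alpha)\le n\alpha$. Otherwise, by the quantile transformation and symmetry, it suffices to bound $\sup_{y\le\alpha}|N(y)-ny|$. Here $N(y)$ counts the points in $[0,y]$ among $n$ independent uniform points of $[0,1]$. The process $(N(y)-ny)/(1-y)$ is a martingale, and $\E(N(\alpha)-n\alpha)^4\le3(n\alpha)^2+n\alpha$. Doob's inequality proves the claim.

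By \eqref{eq:alpha}, simultaneously for all $f$,
\[
n(F-\hat F_n)(f-a)_+=\int_a^\infty n(F-\hat F_n)(f>u)\,du\le2\int_a^\infty Y(\alpha(u))\,du .
\]
By Minkowski's inequality, the $L^4$ norm of the right-hand side is at most
\[
c\int_0^{(c_2+1)L}\sqrt{w/u}\,du+c\sqrt n\int_{(c_2+1)L}^\infty e^{(c_2L-u)/2}\,du\le c\sqrt{wL}.
\]

\noindent\emph{Step 4: the remaining values.}
Put $g_0=\min\{\max\{f,-1\},a\}$, and $g_j=-\min\{(-f-j)_+,1\}$ for $j\ge1$. With $j_0=\lfloor\log(1/\gamma)\rfloor$, the bound $f\ge\log\gamma$ gives
\[
f=(f-a)_++\sum_{j=0}^{j_0}g_j .
\]
We have $|g_j|\le a$, and $Fg_j^2\le cDe^{-j}$ by \eqref{eq:tails}. Each $g_j$ is a fixed nondecreasing function of $h_\lambda(Z)$. By Fact~1, we may apply Fact~2 to each layer, after division by a constant, with $v=De^{-j}$. The layers contribute to \eqref{eq:goal} at most
\[
c\sum_{j=0}^{j_0}\Big(\sqrt{we^{-j}(L+j)}+L+j\Big)\le c\sqrt{wL}+cL(j_0+1)^2 .
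\]
Finally, $(j_0+1)^2\le2/\gamma$ and $L/\gamma=\sqrt{wL}$. Together with Step~3, this proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:main}}
The bounds on $D_i$ are in Lemma~\ref{lem:basic}(b). If arm $i$ is played at a time $t>K$, then $U_1(t)<\theta_1$ or $U_i(t)\ge\theta_1$. For a fixed sample, the index is nondecreasing in $t$. Since $\sum_{t\ge2}1/(t\log^2(et))\le1$, Lemma~\ref{lem:opt} gives
\begin{equation}\label{eq:decomp}
\E[s_i(T)]\le2+\sum_{n\ge1}\PP\big(U(\hat F_{i,n},n,T)\ge\theta_1\big).
\end{equation}
Fix $x\in(\theta_i,\theta_1)$, and put $D=D(F_i,x)$, $L=\log(e/D)$ and $\ell=\log T$. On the $n$-th event in \eqref{eq:decomp}, some $G\in\cH$ satisfies $\theta(G)>x$ and $n\KL(\hat F_{i,n}\|G)\le\beta(T,n)$.

Suppose first that $G$ is a point mass. Then all $n$ samples equal one value above $x$, which is impossible if $F_i$ is a point mass. Otherwise, Lemma~\ref{lem:basic}(a) shows that every atom of $F_i$ has mass at most $1-c_*/\kappa$. This case thus contributes at most $\sum_{n\ge1}(1-c_*/\kappa)^{n-1}=\kappa/c_*\le c/D$ to \eqref{eq:decomp}.

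Suppose next that $G$ lies in a slice. Write $w=nD$, $y=w-\ell$ and $y_0=4L+\sqrt{\ell L}$. At most $(\ell+y_0)/D$ values of $n$ have $y<y_0$. For the others, $\ell\le w$, $4L\le w$ and $n+1\le we^L$, so that $\beta(T,n)\le\ell+c\sqrt{wL}$. By Lemma~\ref{lem:core}, the event implies $y\le\xi+c\sqrt{wL}$. By Markov's inequality, its probability is at most
\[
c\,w^2L^2y^{-4}\le c\big(\ell^2L^2y^{-4}+L^2y^{-2}\big).
\]
The right-hand side decreases in $y$ and is at most $c$ at $y_0$. Its integral over $[y_0,\infty)$ is at most $c(\sqrt{\ell L}+L)$. Successive values of $y$ differ by $D\le1$, so summation gives
\[
\E[s_i(T)]\le\frac{\ell+c\sqrt{\ell L}+cL}{D}.
\]
Letting $x\uparrow\theta_1$ proves \eqref{eq:main}, by left-continuity.

If $D_i\ge1/T$, then $L_i\le2\log T$. If $D_i<1/T$, then $s_i(T)\le T<1/D_i$. This proves the first statement in \eqref{eq:cons}. The second follows from \eqref{eq:main} and \eqref{eq:BK}. \qed

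\section{Proof of Theorem~\ref{thm:explicit}}
Assume $\theta(F)=0$. Put $\sigma_l=v_l^{1/l}$, $\bar\sigma=C^{1/p}\sigma_q$ and $p'=p/(p-1)$. The second term of $H$ is $(\bar\sigma/\Delta)^{p'}$. We write $\|X\|_{l,G}$ for the $L^l$ norm under $G$.

\medskip\noindent\emph{Parts (i) and (iii).}
Let $G\in\cH$ have $\theta(G)>\Delta$, and put $\epsilon=\KL(F\|G)$. Let $f,g$ be the densities of $F,G$ with respect to $F+G$. The inequality $u-1-\log u\ge(u-1)^2/(2\max\{u,1\})$ gives
\[
\epsilon\ge\frac12\int\frac{(g-f)^2}{\max\{f,g\}} .
\]
Fix $b\in(1,2]$ and let $B=\{g>bf\}$. Put $u=g/f-1$ outside $B$, and $u=0$ on $B$. With $c_b=2(1-1/b)^{-2}$, we obtain
\[
G(B)\le c_b\epsilon,\qquad|u|\le1,\qquad Fu^2\le2b\epsilon .
\]
H\"older's inequality and Lemma~\ref{lem:basic}(a), applied to $G$ with $m=0$, give
\[
\|X\|_{q,G}\le2\sigma_q+G(B)^{1/q-1/p}\|X\|_{p,G}\le2\sigma_q+3(c_b\kappa\epsilon)^{1/q-1/p}\|X\|_{q,G}.
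\]
Suppose that $\epsilon\le c_*/(c_b\kappa)$. Then $\|X\|_{q,G}\le4\sigma_q$, and so $\|X\|_{p,G}\le12\bar\sigma$. Let $k=\min\{p,2\}$, and note that $|u|^{k/(k-1)}\le u^2$. Splitting $\theta(G)-\theta(F)$ over $B$ and its complement gives
\begin{equation}\label{eq:modulus}
\Delta\le\E_G[|X|\I(B)]+\E_F|Xu|\le12\bar\sigma(c_b\epsilon)^{1-1/p}+\sigma_k(2b\epsilon)^{1-1/k}.
\end{equation}
So every such $G$ satisfies either $\epsilon>c_*/(c_b\kappa)$ or \eqref{eq:modulus}. Taking $b=2$, and using $\sigma_p\le\bar\sigma$, proves (i). If $p>2$, the right-hand side of \eqref{eq:modulus} is $(\sqrt{2bv_2}+o(1))\sqrt\epsilon$ as $\epsilon\to0$. Hence $\limsup_{\Delta\downarrow0}\Delta^2/D\le2bv_2$. Letting $b\downarrow1$ proves (iii).

\medskip\noindent\emph{Part (ii).}
As in Lattimore's lower bound \cite{Lat}, we perturb $F$ by an outlier or by a truncated linear tilt. We already know that $1/D\ge\kappa/2$. Since $q\ge1$, we have $C^{1/(p-1)}\le\kappa$. When $p>2$ we also have $v_2\le\kappa\sigma_q^2$. This is clear for $q\ge2$, and for $q<2$ interpolation gives $\sigma_2\le\kappa^{1/q-1/2}\sigma_q$. So if $\Delta\ge\eta\sigma_q/16$, then $H\le c_\eta\kappa$ and we are done.

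Assume $\Delta<\eta\sigma_q/16$. Suppose that a distribution $G$ satisfies
\begin{equation}\label{eq:crit}
\Delta<\theta(G)\le4\Delta,\qquad G\ge(1-\eta/4)F,\qquad\|X\|_{p,G}\le\sigma_p+\eta\bar\sigma/4 .
\end{equation}
The triangle inequality gives $v_p(G)^{1/p}\le(1-\eta/2)\bar\sigma$ and $v_q(G)^{1/q}\ge(1-\eta/2)\sigma_q$. Hence $G\in\cH$ and $D\le\KL(F\|G)$.

Let $\epsilon=(8\Delta/(\eta\bar\sigma))^{p'}$. If $\epsilon\le\eta/4$, then $G=(1-\epsilon)F+\epsilon\delta_{2\Delta/\epsilon}$ satisfies \eqref{eq:crit}, so $D\le2\epsilon$. Otherwise $D\le1\le4\epsilon/\eta$. In both cases $(\bar\sigma/\Delta)^{p'}\le c_\eta/D$.

It remains to treat the variance term when $p>2$. Put $t=4\Delta/v_2$ and $R=\eta/(8t)$, and let $\bar X$ be $X$ clipped to $[-R,R]$. Define $dG=(1+u)\,dF$, where $u=t(\bar X-\E_F\bar X)$. Then $|u|\le\eta/4$ and
\[
t(v_2-v_pR^{2-p})\le\theta(G)=t\,\E_F[X\bar X]\le4\Delta .
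\]
If $v_pR^{2-p}\le v_2/2$, then \eqref{eq:crit} holds, and $D\le-F\log(1+u)\le Fu^2\le16\Delta^2/v_2$. Otherwise, rearranging $v_pR^{2-p}>v_2/2$ gives $v_2/\Delta^2\le c_\eta(\bar\sigma/\Delta)^{p'}$, and the previous paragraph applies. \qed

\section{Proof of Theorem~\ref{thm:second}}
\emph{Step 1: a path of distributions.}
Let $0<z_1<1<z_2$ solve $\psi(z)=\rho$, and put $S=\{\pm z_1,\pm z_2\}$. Every mean-zero distribution on $S$ lies in $\cH_{0,1}$. Define the even functions $\chi(z)=z\psi'(z)$ and $\chi_2(z)=z\chi'(z)$, that is,
\[
\chi(z)=\frac{pq}{p-q}\big(|z|^p-|z|^q\big),\qquad\chi_2(z)=\frac{pq}{p-q}\big(p|z|^p-q|z|^q\big).
\]
Expanding the products gives
\begin{equation}\label{eq:identity}
\chi(z)^2-\psi(z)\chi_2(z)=pq\,|z|^{p+q}\,\psi(1/z)>0\qquad(z\in S).
\end{equation}
Since $\chi(z_1)<0<\chi(z_2)$, there is a symmetric distribution $Q$ with support $S$ and $Q\chi=0$. Put $V=Q\chi^2$ and $W=Q\chi_2=pq\,\E_Q|X|^p>0$. By \eqref{eq:identity}, $V>\rho W$. The signed measure $\mu=\chi Q/V$ has mass zero and mean zero, and $\mu\chi=1$.

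For small $t>0$, define
\[
P_0=Q+t\big[z_2(\delta_{z_1}-\delta_{-z_1})-z_1(\delta_{z_2}-\delta_{-z_2})\big].
\]
This distribution has support $S$ and mean zero, and it agrees with $Q$ on even functions. Since $\psi'(z_1)<0<\psi'(z_2)$, we have $b:=-P_0\psi'>0$. The number $I=\sum_{z\in S}\mu(z)^2/P_0(z)$ tends to $1/V$ as $t\to0$. We can therefore fix $t,\eta>0$ and $\alpha$ such that
\[
(1+\eta)\rho IW<\alpha<1 .
\]
For small $x>0$, put $\tau_x=\sqrt{2(1+\eta)Wbx}$. For $|\tau|\le\tau_x$, let $P_\tau=P_0+\tau\mu\in\cH$. In Steps 2 and 3, asymptotic notation refers to $x\downarrow0$ and is uniform in $\tau$.

We will use one Taylor expansion twice. Let $g$ be a measure on $S$ of mass $1-\epsilon$. As $(g,y,m)\to(P_0,0,0)$,
\begin{equation}\label{eq:taylor}
\sum_{z\in S}g(z)\,\psi\big(e^y(z-m)\big)=(1-\epsilon)\rho+y\,g\chi+\big(W/2+o(1)\big)y^2+\big(b+o(1)\big)m .
\end{equation}

\noindent\emph{Step 2: two nearby alternatives.}
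Let $G_\pm=P_{\pm\tau_x}+(x+x^2)(\delta_{z_1}-\delta_{-z_1})/(2z_1)$. These distributions have mean $m=x+x^2$, and $G_\pm\chi=\pm\tau_x$. With $g=G_\pm$ and $y=\mp\tau_x/W$, the expression \eqref{eq:taylor} equals $\rho-\eta bx+o(x)$. So $G_\pm\in\cH$ for small $x$. Moreover $\KL(P_\tau\|G_\pm)=\frac I2(\tau_x\mp\tau)^2+o(x)$. Hence, for small $x$,
\begin{equation}\label{eq:cheap}
D(P_\tau,x)<\alpha bx/\rho\quad(|\tau|\le\tau_x),\qquad D(P_{\pm\tau_x},x)=o(x).
\end{equation}

\noindent\emph{Step 3: a distribution with two closest alternatives.}
Suppose that $G\in\cH$ has mean $m>x$, and that $\KL(P_\tau\|G)\le\alpha bx/\rho$ for some $|\tau|\le\tau_x$. Let $g$ be the restriction of $G$ to $S$, and let $1-\epsilon$ be its mass. Then
\[
\epsilon\le-\log(1-\epsilon)\le\KL(P_\tau\|G)\le\alpha bx/\rho .
\]
Uniformly over such $G$, Pinsker's inequality gives $g\to P_0$, and Theorem~\ref{thm:explicit}(i) gives $m\to0$.

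Choose $y$ with $G\in\cH_{m,e^{-y}}$. Since $\psi\ge0$, the left-hand side of \eqref{eq:taylor} is at most $\rho$. The function $y\mapsto\E_{P_0}\psi(e^yX)$ has its unique minimum $\rho$ at $y=0$, because $P_0\chi=0$. It tends to $1$ at $-\infty$ and to $+\infty$ at $+\infty$. It follows that $y\to0$, so \eqref{eq:taylor} applies. Minimizing its quadratic part over $y$ gives
\[
0\ge-\alpha bx-\frac{(g\chi)^2}{2W+o(1)}+\big(b+o(1)\big)x .
\]
Thus, for small $x$,
\begin{equation}\label{eq:sep}
|g\chi|\ge\sqrt{(1-\alpha)Wbx}.
\end{equation}

Let $\mathcal K\subset[0,1]^S$ be the closure of the set of restrictions to $S$ of all $G\in\cH$ with $\theta(G)>x$. Then
\[
D(P_\tau,x)=\min_{g\in\mathcal K}\sum_{z\in S}P_\tau(z)\log\frac{P_\tau(z)}{g(z)} .
\]
The objective is jointly continuous in $(\tau,g)$, with values in $[0,\infty]$. By the strict inequality in \eqref{eq:cheap}, every minimizer satisfies \eqref{eq:sep}. Let $\mathcal T^\pm$ be the set of $\tau$ for which some minimizer has $\pm g\chi>0$. These two sets cover $[-\tau_x,\tau_x]$. They are closed, by \eqref{eq:sep} and compactness. At $\tau=\pm\tau_x$, \eqref{eq:cheap} and Pinsker's inequality show that minimizers satisfy $g\chi=\pm\tau_x+o(\sqrt x)$. So both sets are nonempty, and by connectedness they intersect.

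Fix a small $x$ and a point $\tau\in\mathcal T^+\cap\mathcal T^-$. Put $F=P_\tau$ and $D=D(F,x)$. We have found two distinct minimizers $g^+,g^-\in\mathcal K$ for $F$. Their coordinates are positive because $D<\infty$.

\medskip\noindent\emph{Step 4: change of measure.}
Let $\PP$ and $\E$ refer to the instance $(\delta_x,F)$. Let $X_1,X_2,\dots$ be the rewards of arm 2, and put
\[
N=s_2(T),\qquad\ell_n^\pm=\sum_{j\le n}\log\frac{F(X_j)}{g^\pm(X_j)},\qquad Y_n=\ell_n^+-\ell_n^- .
\]
Both walks $\ell^\pm$ have bounded increments with mean $D$. The walk $Y$ is centered, and its increments have positive variance because $g^+\ne g^-$. The variable $N$ is a bounded stopping time for the filtration generated by the $X_j$ and the internal randomness of the policy. With $\underline\ell=\min\{\ell_N^+,\ell_N^-\}$, Wald's identity gives
\begin{equation}\label{eq:wald}
D\,\E N=\tfrac12\E[\ell_N^++\ell_N^-]=\E\underline\ell+\tfrac12\E|Y_N| .
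\end{equation}

For each $T$, choose $G_T^\pm\in\cH$ with mean above $x$ and $G_T^\pm\ge e^{-1/T}g^\pm$ on $S$. Let $\PP^\pm$ refer to the instance $(\delta_x,G_T^\pm)$. For any event $B$ determined by the first $T$ rounds,
\begin{equation}\label{eq:com}
\E\big[\I(B)\exp(-\ell_N^\pm)\big]\le e\,\PP^\pm(B).
\end{equation}
Under $\PP^\pm$ the deterministic arm is suboptimal. By Theorem~\ref{thm:explicit}(i), its information number is at least $1/(c\kappa)$, whatever the gap. Let $B_0=\{N\le T/2\}$. By \eqref{eq:polylog} and Markov's inequality, $\PP^\pm(B_0)$ and $\PP(B_0^c)$ are at most $\zeta_T=A'(\log T)^A/T$, for some $A'$ independent of $T$. Applying \eqref{eq:com} to $B_0$ and $B_0^c$, with both signs, gives
\[
\E\exp\big(\I(B_0)\log(1/\zeta_T)-\underline\ell\big)\le4e .
\]
By Jensen's inequality, for large $T$,
\begin{equation}\label{eq:first}
\E\underline\ell\ge(1-\zeta_T)\log(1/\zeta_T)-\log(4e)=\log T-O(\log\log T).
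\end{equation}

Let $R$ bound the absolute increments of $\ell^+$, and put $n_0=\lfloor\log T/(2R)\rfloor$. For large $T$, \eqref{eq:com} gives $\PP(N\le n_0)\le e\sqrt T\,\zeta_T\to0$. So $Y_{N\wedge n_0}/\sqrt{n_0}$ has the same nondegenerate normal limit as $Y_{n_0}/\sqrt{n_0}$. Optional sampling gives $\E|Y_N|\ge\E|Y_{N\wedge n_0}|$. By Fatou's lemma, $\liminf_T\E|Y_N|/\sqrt{\log T}$ is at least a positive constant that does not depend on the policy. Substituting this and \eqref{eq:first} into \eqref{eq:wald} completes the proof. \qed

\end{document}
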